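# Asymptotic Equivalence of a Stationary Quantum Time Series and Quantum Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift invariant bosonic Gaussian state with $d$ modes per time step, not assumed gauge invariant, is parametrized by a matrix valued spectral density. We prove that for Sobolev smoothness $\alpha>1/2$, a series of length $n$ is asymptotically equivalent in the quantum Le Cam distance to a quantum Gaussian white noise model. The bound $1/2$ is sharp. The equivalence holds on nonparametric neighborhoods of radius $n^{-\gamma}$, $\gamma>1/4$, of every spectral density that lies strictly above the vacuum level and has no eigenvalue crossings. Crossings cannot occur for $d=1$, and they are allowed if $\alpha\ge1$ and $\gamma>1/3$. The same theorem holds for nonparametric regression of mixed quantum states. The proof replaces the Hungarian construction by a Markov dynamics which moves the Haar coefficients of the signal into Gaussian registers. We also show that a curvature form rules out any quantum analog of the variance stabilizing transformation, give a global two-stage approximation in its place, and find the exact local minimax constant for estimating the spectral density.

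**Contents.** 1 Main Results. 2 Exchange of a collective mode. 3 Quantum regression and white noise. 4 Approximation of the time series. 5 Optimal estimation. A Appendix.

## 1 Main Results

### 1.1 Introduction

In its stationary regime, a linear quantum system emits a shift invariant Gaussian state, whose spectral density carries the available information on the system [LGN18]. The classical theory indicates what to expect of the resulting inference problem.

By [GNZ10], $n$ observations of a stationary Gaussian sequence with spectral density $f$ of smoothness $\alpha>1/2$ are asymptotically equivalent, in Le Cam's sense, to
$$dZ_\omega=\log f(\omega)\,d\omega+2(\pi/n)^{1/2}dW_\omega .$$
The proof has three steps. A Fourier transform leads to a non-Gaussian regression. On neighborhoods large enough to contain a preliminary estimator, the Hungarian construction [KMT75, Nus96, GN98] turns the regression into white noise. A variance stabilizing transformation, here the logarithm, then makes the approximation global.

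Quantum Gaussian approximations in the Le Cam distance are known for parametric families of i.i.d. states [KG09, YT26] and of quantum Markov chains [GKG26]. For i.i.d. pure states there is a local nonparametric theory [BGN18], including exact minimax constants [LN22]. Semiparametric efficiency bounds for noise spectroscopy are given in [Tsa26].

The work closest to this paper is that of Nussbaum and Szkoła [NS25], who treat one mode per time step under gauge invariance. They bound the series above by a classical geometric regression for $\alpha>1/2$, and show that this regression is asymptotically equivalent to white noise with drift $\operatorname{arccosh}a$ for $\alpha>1$. They prove the converse bound for finite dimensional families of spectral densities $a$.

Once squeezing or several coupled modes are allowed, the states belonging to a single pair of frequencies no longer commute. The Hungarian construction rests on conditional quantile transforms, which are not available for noncommuting observables. The object of this paper is to carry out the second step of the classical program in this setting, at the optimal smoothness, and to show that the third step is impossible.

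Our channels remove the Haar coefficients of the signal one at a time, from coarse to fine. Several ingredients have precedents. The Haar decomposition is that of [KMT75, BCLZ04]. Spin fluctuations are transferred to a field by an interaction in [GJK08], and a unitary exchange with oscillators is used for i.i.d. unitary models in [YT26]. Comparing an evolution with a moving product state is the idea of [Yau91]. The new point is Proposition 2.2, which exchanges one coefficient of $b$ different states while disturbing the others only at relative order $b^{-1/2}$. It also covers the directions that change the spectrum of the state.

### 1.2 Shift invariant states

At each time $t=1,\dots,n$ there are $d$ bosonic modes. Let $\hat{\mathbf A}_t$ be the column of their annihilation operators followed by their creation operators, and put
$$J=\begin{pmatrix}I_d&0\\0&-I_d\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0&I_d\\I_d&0\end{pmatrix}.$$
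A centered Gaussian state $\mathfrak N(0,A)$ is determined by its *symbol* $A=(A_{st})$, where
$$\langle\hat{\mathbf A}_s\hat{\mathbf A}_t^\dagger\rangle=\tfrac12(A_{st}+\delta_{st}J).$$
Up to a fixed unitary change of basis, $A$ is twice the real covariance matrix. The uncertainty relation reads $A\pm I_n\otimes J\ge0$.

Let $\mathbb H$ be the real space of Hermitian $2d\times2d$ matrices, with Hilbert–Schmidt norm $|\cdot|$. A *quantum spectral density* is a continuous $\mathbb H$-valued function $a(\omega)=\sum_ka_ke^{ik\omega}$ with $a\pm J\ge0$ and
$$a(-\omega)=\Sigma\,a(\omega)^{\top}\Sigma. \tag{1.1}$$
It generates the block Toeplitz symbol $A_n(a)=(a_{t-s})_{s,t=1}^n$. The model of [NS25] is the case where $d=1$ and $a(\omega)$ is diagonal.

### 1.3 Quantum Gaussian white noise

Let $\mathcal K$ be a real separable Hilbert space. Let $\Gamma\ge0$ be a bounded operator on its complexification, such that $\operatorname{Re}\Gamma=(\Gamma+\bar\Gamma)/2$ has a bounded inverse. For $\mu\in\mathcal K$, we write $\Phi(\mu,\Gamma)$ for the Gaussian state of a field $Y(f)$, $f\in\mathcal K$, with means $\langle f,\mu\rangle$ and ordered covariances $\langle f,\Gamma g\rangle$. Thus
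$$[Y(f),Y(g)]=2i\operatorname{Im}\langle f,\Gamma g\rangle .$$
For fixed $\Gamma$ these are normal states on one von Neumann algebra (Appendix A.1). Any family of them is called a *quantum Gaussian shift*. It is classical if $\Gamma$ is real.

For $x\in\mathbb H$ define an operator on complex matrices by
$$\Gamma_xg=(x+J)\,g\,(x-J). \tag{1.2}$$
For a spectral density $a^0$, let $\Gamma_{a^0}$ act pointwise on $\mathcal K=L^2((0,\pi),d\omega/\pi;\mathbb H)$. *Quantum Gaussian white noise* with signal $a$ and center $a^0$ is the state $\Phi(a,2n^{-1}\Gamma_{a^0})$. In the gauge invariant scalar case only its diagonal part carries information. That part is the classical process
$$dY_\omega=a(\omega)\,d\omega+(2\pi/n)^{1/2}\big(a^0(\omega)^2-1\big)^{1/2}dW_\omega,\qquad\omega\in[-\pi,\pi],$$
which appears in [NS25].

### 1.4 The asymptotic setup

Put $|a|_{2,\alpha}^2=\sum_k|k|^{2\alpha}|a_k|^2$, and let $\|\cdot\|_p$ be the $L^p$ norm for normalized Lebesgue measure. For $M>1$ define
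$$\Theta(\alpha,M)=\{a:\ |a_0|^2+|a|_{2,\alpha}^2\le M,\ \ a\pm J\ge M^{-1}I\},$$
$$\mathcal E_n(\Theta)=\big(\mathfrak N(0,A_n(a)),\,a\in\Theta\big),\qquad \mathcal G_n(a^0,\Theta)=\big(\Phi(a,2n^{-1}\Gamma_{a^0}),\,a\in\Theta\big).$$

Call $x\in\mathbb H$ *$\lambda$-separated* if any two eigenvalues of $xJ$ are either equal or at least $\lambda$ apart. Neighborhoods will have radius $n^{-\gamma}$, and we assume one of two conditions.

- **(C1)** $\alpha>1/2$, $\gamma>1/4$, and all values of the center are $M^{-1}$-separated.
- **(C2)** $\alpha\ge1$ and $\gamma>1/3$.

For $d=1$ separation is automatic, since one eigenvalue is at least $1$ and the other at most $-1$.

We also consider regression with two kinds of states $\varrho(x)$, $x\in\mathcal X_M$.

- **(B)** Let $\hat{\mathbf B}$ consist of $d$ annihilation and $d$ creation operators of $2d$ different modes. Then $\varrho(x)$ is the centered Gaussian state with $\langle\hat{\mathbf B}\hat{\mathbf B}^\dagger\rangle=(x+J)/2$ and $\langle\hat{\mathbf B}\hat{\mathbf B}^\top\rangle=0$. Here $\mathcal X_M=\{x\in\mathbb H:|x|\le M,\ x\pm J\ge M^{-1}I\}$.
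- **(F)** $\varrho(x)=x$ is a density matrix on $\mathbb C^d$, and $\mathcal X_M=\{x\ge M^{-1}I\}$. Here $\mathbb H$ denotes the traceless Hermitian matrices, $\langle f,\Gamma_xg\rangle=\operatorname{Tr}xf^*g-\operatorname{Tr}xf^*\operatorname{Tr}xg$, and separation refers to the eigenvalues of $x$.

For $1/2<\alpha\le1$, let $\mathcal V(\alpha,M)$ consist of the functions $x:[0,1]\to\mathcal X_M$ such that
$$\sum_I(\operatorname{osc}_Ix)^2\le M\delta^{2\alpha-1} \tag{1.3}$$
for every $\delta>0$ and every family of disjoint intervals $I$ of length at most $\delta$. Hölder balls of order $\alpha$ satisfy such a bound. So do Sobolev balls: apply the scaled Sobolev embedding on each $I$ and sum the squared seminorms [DPV12, Theorem 8.2].

### 1.5 Quantum Le Cam distance

A *channel* is the predual of a normal unital completely positive map. For experiments $\mathcal E=(\rho_\theta)$ and $\mathcal F=(\sigma_\theta)$ put
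$$\delta(\mathcal E,\mathcal F)=\inf_T\sup_\theta\|T\rho_\theta-\sigma_\theta\|_1,\qquad\Delta(\mathcal E,\mathcal F)=\max\big(\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\big),$$
where $T$ runs over channels. As in [NS25], $\mathcal F_n\precsim\mathcal E_n$ means $\delta(\mathcal E_n,\mathcal F_n)\to0$, and $\mathcal E_n\approx\mathcal F_n$ means $\Delta(\mathcal E_n,\mathcal F_n)\to0$.

### 1.6 Main theorems

**Theorem 1.1.** *Let $a^0\in\Theta(\alpha,M)$ and $\Theta_n=\{a\in\Theta(\alpha,M):\|a-a^0\|_4\le n^{-\gamma}\}$. Under (C1) or (C2),*
$$\Delta\big(\mathcal E_n(\Theta_n),\mathcal G_n(a^0,\Theta_n)\big)\le Cn^{-c},$$
*where $C,c>0$ depend only on $d,\alpha,\gamma,M$. If $0<\alpha\le1/2$, $\gamma\le1/2$ and $M$ is large, the distance does not tend to zero, even for $a^0=2I$.*

The spectral density can be estimated in $\|\cdot\|_4$ at rate $(\log n/n)^{\alpha/(2\alpha+1)}$ (Lemma 4.3). So under (C1), and under (C2) with $\alpha>1$, the neighborhoods can be taken larger than the nonparametric estimation error.

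The main step is a quantum version of the local equivalence theorem of [GN98].

**Theorem 1.2.** *In case (B) or (F), let $x^0\in\mathcal V(\alpha,M)$ and $t_j=(j-\frac12)/m$. Under (C1) or (C2), the experiments*
$$\Big(\bigotimes_{j=1}^m\varrho(x(t_j))\Big)\qquad\text{and}\qquad\big(\Phi(x-x^0,m^{-1}\Gamma_{x^0})\big),$$
*indexed by the $x\in\mathcal V(\alpha,M)$ with $\|x-x^0\|_4\le m^{-\gamma}$, are at $\Delta$-distance at most $Cm^{-c}$. Here $\mathcal K=L^2((0,1);\mathbb H)$.*

The logarithm in [GNZ10] and the function $\operatorname{arccosh}$ in [NS25] remove the center from the noise. Without gauge invariance no transformation does this, even one that depends on $n$ and takes values in a larger space.

**Theorem 1.3.** *Let $d=1$, and let $U$ be a nonempty open subset of the three dimensional set of constant spectral densities with $a\pm J>0$. There are no $\mathcal K_n$, $\Gamma_n$ and maps $\mu_n:U\to\mathcal K_n$ such that*
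$$\mathcal E_n(U)\approx\big(\Phi(\mu_n(a),\Gamma_n),\,a\in U\big).$$

A global approximation is possible if the center is random. Let $\hat a_k$ be the finitely valued estimator of Lemma 4.3, based on a series of length $k$. Let $\mathcal G^*_{n,k}$ be the experiment in which one observes $\hat a_k$ and then receives the state $\Phi(a,2n^{-1}\Gamma_{\hat a_k})$.

**Theorem 1.4.** *Let $d=1$ and $\alpha>1/2$, and take the whole of $\Theta(\alpha,M)$ as parameter space. Let $k=\lfloor n^\beta\rfloor$ with $(2\alpha+1)/(4\alpha)<\beta<1$. Then*
$$\mathcal E_n\precsim\mathcal G^*_{n,k}\precsim\mathcal E_{n+2k}.$$
*If also $\beta<(2\alpha+1)/(2\alpha+2)$, which is possible for $\alpha>1$, then $\mathcal E_n\approx\mathcal G^*_{n,k}$.*

For the application to estimation, put
$$V_x=\operatorname{Re}\Gamma_x+|\operatorname{Im}\Gamma_x|,\qquad v=\frac1\pi\int_0^\pi\operatorname{Tr}V_{a^0(\omega)}\,d\omega,$$
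where the modulus is that of an operator on $\mathbb H$. The number $\operatorname{Tr}V_x$ is the Holevo bound of the Gaussian shift with covariance $\Gamma_x$ [Hol11]. For $d=1$ it equals $(\operatorname{Tr}x)^2+2\big((\operatorname{Tr}x)^2+4|x_{12}|^2\big)^{1/2}$.

**Theorem 1.5.** *Fix $a^0\in\Theta(\alpha,M)$ and $Q>0$. Assume (C1) or (C2), and $\gamma<\alpha/(2\alpha+1)$. Let $\Theta_n^Q$ be the set of spectral densities $a^0+h$ with $|h|_{2,\alpha}^2\le Q$ and $\|h\|_4\le n^{-\gamma}$. Put*
$$r_n=\big((2\alpha+1)Q\big)^{\frac1{2\alpha+1}}\Big(\frac{2\alpha v}{(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad R_n(B)=\inf_{\hat a}\sup_{a\in\Theta_n^Q}\mathrm E_a\min\big(B,r_n^{-1}\|\hat a-a\|_2^2\big),$$
*the infimum being over all measurements of the series of length $n$. Then*
$$\lim_{B\to\infty}\liminf_nR_n(B)=\lim_{B\to\infty}\limsup_nR_n(B)=1 .$$

Theorem 1.2 is proved in Subsection 3.3. Theorems 1.1, 1.4 and 1.3 are proved in Subsections 4.1, 4.2 and 4.3, and Theorem 1.5 in Section 5. Three cases are not settled here: spectral densities touching the vacuum level, eigenvalue crossings for $1/2<\alpha<1$, and the last assertion of Theorem 1.4 for $\alpha\le1$.

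**Further notation.** Positive constants $C,c$ may change from line to line. They never depend on the sample size, the parameter or the center. Sample sizes are tacitly large.

## 2 Exchange of a collective mode

### 2.1 Distance of states along an evolution

For normal positive functionals put
$$H^2(\sigma,\sigma')=\sup\sum_i\big(\sigma(F_i)^{1/2}-\sigma'(F_i)^{1/2}\big)^2,$$
the supremum being over finite POVMs $(F_i)$. This is the Bures distance [FC95]. It is a metric, it contracts under channels, and for states $H^2\le\|\sigma-\sigma'\|_1\le2H$.

In this section all algebras have the form $L^\infty(\mathbb R^p)\otimes\mathcal L(\mathcal H)$, and functionals are identified with their densities. For states, $1-H^2/2$ is the fidelity, which is multiplicative. Hence $H^2$ is subadditive over tensor products.

For a faithful state $\sigma$ we use the Hilbert norm
$$\|D\|_\sigma=\|\sigma^{-1/2}D\|_{\rm HS}=\sup\{|\operatorname{Tr}ZD|:\operatorname{Tr}\sigma Z^*Z\le1\}.$$
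Take $Z=\sum f_iF_i$ with real $f_i$. Since $Z^2\le\sum f_i^2F_i$,
$$\Big|\sum f_i\operatorname{Tr}F_iD\Big|\le\|D\|_\sigma\Big(\sum f_i^2\operatorname{Tr}F_i\sigma\Big)^{1/2}. \tag{2.1}$$
Squared Hellinger distance is bounded by $\chi^2$ divergence, so (2.1) gives $H(\sigma,\sigma')\le\|\sigma-\sigma'\|_\sigma$.

The norm is multiplicative over tensor products, and $D$ is orthogonal to $\sigma$ exactly when $\operatorname{Tr}D=0$. For $\sigma=\bigotimes\sigma_j$, let $D^{(j)}$ denote this product with the $j$-th factor replaced by $D$. Then
$$\Big\|\sum_jD_j^{(j)}\Big\|_\sigma^2=\sum_j\|D_j\|_{\sigma_j}^2\qquad\text{if all }\operatorname{Tr}D_j=0. \tag{2.2}$$
Likewise, products in which different pairs of factors are replaced by traceless ones are orthogonal.

**Lemma 2.1.** *Let $e^{t\mathcal L}$ be a strongly continuous semigroup of channels. Let $\Psi_t$, $0\le t\le\tau$, be a differentiable curve of faithful states in the domain of $\mathcal L$, with $\|\dot\Psi_t-\mathcal L\Psi_t\|_{\Psi_t}\le\eta$. Then $H(e^{\tau\mathcal L}\Psi_0,\Psi_\tau)\le\eta\tau/2$.*

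**Proof.** Fix a finite POVM and put $p_i(t)=\operatorname{Tr}F_ie^{(\tau-t)\mathcal L}\Psi_t$. Then $\dot p_i=\operatorname{Tr}F_ie^{(\tau-t)\mathcal L}(\dot\Psi_t-\mathcal L\Psi_t)$. Apply (2.1) to the POVM pulled back by the channel, with $f_i=\dot p_i/(p_i+\delta)$ and $\delta>0$. This gives $\sum\dot p_i^2/(p_i+\delta)\le\eta^2$. So the vector $((p_i+\delta)^{1/2})_i$ moves with speed at most $\eta/2$. Let $\delta\to0$. ∎

### 2.2 Linear models

A *linear model* consists of a faithful density matrix $\rho$ of any finite size, Hermitian matrices $N_1,\dots,N_p$ commuting with $\rho$, and matrices $X_1,\dots,X_q$ with
$$X_k\rho=\kappa_k\rho X_k,\qquad0<\kappa_0\le\kappa_k\le1-\lambda<1 .$$
We require
$$\operatorname{Tr}\rho N_i=0,\qquad\operatorname{Tr}\rho N_iN_k=\delta_{ik},\qquad\operatorname{Tr}\rho X_kX_l^*=\delta_{kl},$$
and that all $N_i,X_k$ have operator norm at most $L$, where $L\ge1$. In this section constants depend only on $p,q,\kappa_0$.

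For $\theta=(\xi,z)\in\mathbb R^p\times\mathbb C^q$ put
$$\rho_\theta=\rho+\sum_i\xi_iN_i\rho+\sum_k(z_kX_k^*\rho+\bar z_k\rho X_k). \tag{2.3}$$
If $Z\rho=\kappa\rho Z$ with $\kappa\neq1$, then $\operatorname{Tr}\rho Z=0$. Hence $\operatorname{Tr}\rho_\theta=1$, $\operatorname{Tr}N_i\rho_\theta=\xi_i$ and $\operatorname{Tr}X_k\rho_\theta=z_k$.

The matrices $N_i,X_k,X_k^*$ commute with $\rho^{1/2}$ up to bounded scalar factors. Therefore $\rho_\theta\ge\rho/2$ for $|\theta|\le c/L$. For such $\theta$, a product $D$ of $\rho$ and $l\le3$ of these matrices, in any order, satisfies
$$\|D\|_{\rho_\theta}\le CL^l. \tag{2.4}$$

The associated Gaussian shift is
$$\Phi_\theta=N_p(\xi,I)\otimes\bigotimes_k\phi_{k,z_k}.$$
Here $\phi_{k,u}$ is the displaced thermal state of an oscillator with $[Y_k,Y_k^*]=1-\kappa_k$, having mean $u$ and eigenvalue ratio $\kappa_k$. Drop the index $k$ and put $Y_u=Y-u$. Then
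$$Y_u\phi_u=\kappa\phi_uY_u,\qquad\partial_{\bar u}\phi_u=\phi_uY_u,\qquad\partial_u\phi_u=Y_u^*\phi_u, \tag{2.5}$$
and $\operatorname{Tr}\phi_uY_uY_u^*=1$. The two derivatives have $\|\cdot\|_{\phi_u}$-norms $1$ and $\kappa^{-1/2}$.

### 2.3 The exchange channel

Let $e\in\mathbb R^b$ be a unit vector with $|e_j|\le2b^{-1/2}$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_b)$ put
$$\theta(e)=\sum_je_j\theta_j,\qquad s^2=\sum_j|\theta_j|^2 .$$

**Proposition 2.2.** *For every $\eta>0$ there are channels, not depending on $\boldsymbol\theta$, which map each of the states*
$$\bigotimes_j\rho_{\theta_j}\qquad\text{and}\qquad\bigotimes_j\rho_{\theta_j-e_j\theta(e)}\otimes\Phi_{\theta(e)}$$
*to within Bures distance*
$$CL^4\lambda^{-1}b^{-1/2}(s+s^2)+\eta \tag{2.6}$$
*of the other, whenever $\max_j|\theta_j|\le c/L$.*

**Proof.** Adjoin a register in the state $\Phi_0$ to the first state. We treat the $p+q$ coordinates one after another. Let $w_j$ be the current coordinate at site $j$, and $u$ that of the register. Let $\Psi_t$ be the product state whose parameters follow
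$$\dot w_j=e_ju,\qquad\dot u=-w(e), \tag{2.7}$$
all other coordinates being constant.

This flow rotates $(w(e),u)$ and fixes the part of $w$ orthogonal to $e$. It takes $(w(e),0)$ to $(0,w(e))$ in time $3\pi/2$, and back in time $\pi/2$. The total squared norm of the parameters stays $s^2$, and $\max|\theta_j|$ grows at most by a constant factor.

By Lemma 2.1 it suffices to find a generator $\mathcal L$, not depending on the parameters, such that $\|\mathcal L\Psi_t-\dot\Psi_t\|_{\Psi_t}$ is bounded as in (2.6). Factors of the register that are not involved drop out of this norm. We write $\Psi=\Pi\otimes\phi_u$, with $\Pi=\bigotimes\rho_j$ and $\rho_j=\rho_{\theta_j}$.

*Step 1: a quantum coordinate, $w_j=z_j$.* Let $X(e)=\sum_je_jX_{[j]}$, where $X_{[j]}$ is $X$ acting at site $j$. Put
$$\mathcal L\Psi=(1-\kappa)^{-1}\big[X(e)^*Y-X(e)Y^*,\ \Psi\big].$$
The operator in the commutator is skew symmetric and preserves the finite dimensional eigenspaces of $\rho^{\otimes b}\otimes\phi_0$. So it generates a unitary group. The states $\Psi_t$ are in the domain of $\mathcal L$, because $\phi_u$ has all moments.

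By (2.5),
$$[X^*Y,\rho_j\otimes\phi_u]=u[X^*,\rho_j]\otimes\phi_u+(\kappa X^*\rho_j-\rho_jX^*)\otimes\phi_uY_u .$$
Define $r_j,r_j'$ by
$$\frac{[X^*,\rho_j]}{1-\kappa}=X^*\rho+r_j,\qquad\frac{\kappa X^*\rho_j-\rho_jX^*}{1-\kappa}=-\bar z_j\rho_j+r_j' .$$
Both are traceless. Both vanish at $\theta_j=0$, since $\rho X^*=\kappa X^*\rho$. By (2.4), they and their adjoints have $\|\cdot\|_{\rho_j}$-norm at most $CL^2|\theta_j|/\lambda$.

On the other hand, (2.3), (2.5) and (2.7) give
$$\dot\Psi=u\sum_je_j(X^*\rho)^{(j)}\otimes\phi_u-\overline{z(e)}\,\Pi\otimes\phi_uY_u+\text{adjoint}.$$
Hence
$$\mathcal L\Psi-\dot\Psi=u\sum_je_jr_j^{(j)}\otimes\phi_u+\sum_je_j(r_j')^{(j)}\otimes\phi_uY_u+\text{adjoint}.$$
By (2.2), the norm of this is at most $CL^2\lambda^{-1}b^{-1/2}s(|u|+1)$, and $|u|\le s$.

*Step 2: the generator for a classical coordinate, $w_j=\xi_j$.* Now $\phi_u(y)$ is the $N(u,1)$ density, and states are matrix valued functions of $y\in\mathbb R$. Put $\beta=b^{-1/2}$, $N(e)=\sum_je_jN_{[j]}$ and
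$$\mathcal L_1\Psi=\beta\,\partial_y(\partial_y+y)\Psi+\tfrac12\partial_y\big(N(e)\Psi+\Psi N(e)\big)-\frac1{16\beta}\big[N(e),[N(e),\Psi]\big].$$

To see that this generates channels, let $k_\nu(y,\cdot)$ be the normal density with mean $e^{-\beta t}y-\nu(1-e^{-\beta t})/\beta$ and variance $1-e^{-2\beta t}$. The matrix block between eigenvalues $\nu,\nu'$ of $N(e)$ evolves by the kernel
$$k_{(\nu+\nu')/2}\,e^{-t(\nu-\nu')^2/(16\beta)}=(k_\nu k_{\nu'})^{1/2}e^{-\vartheta(\nu-\nu')^2},\qquad\vartheta=\frac t{16\beta}-\frac{\tanh(\beta t/2)}{8\beta^2}\ge0 .$$
This kernel is positive semidefinite in $(\nu,\nu')$, and it is a Markov kernel for $\nu=\nu'$. So $e^{t\mathcal L_1}$ is a strongly continuous semigroup of channels.

Let $\mathcal L_2$ be the generator of the following jumps. While $|y|\le R$, site $j$ is discarded at rate $L|e_jy|$ and replaced by the state
$$\rho+\operatorname{sgn}(e_jy)\,N\rho/L .$$
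This is a state because $N$ commutes with $\rho$ and $\|N\|\le L$. The operator $\mathcal L_2$ is bounded. By the Trotter formula, $\mathcal L=\mathcal L_1+\mathcal L_2$ generates channels, and its domain contains the Schwartz functions.

*Step 3: the error for a classical coordinate.* We have
$$\mathcal L_2\Psi=\mathbf 1_{|y|\le R}\,\phi_u\sum_j\Big(e_jy\,(N\rho)^{(j)}+L|e_jy|\,(\rho-\rho_j)^{(j)}\Big).$$
The parameters range over a bounded set. So for large $R$, dropping the indicator changes this by an arbitrarily small amount in $\|\cdot\|_\Psi$, uniformly in the parameters. This accounts for $\eta$, and we drop the indicator.

Write
$$\tfrac12(N\rho_j+\rho_jN)=N\rho+\xi_j\rho_j+r_j .$$
Then $r_j$ is traceless, with norm at most $CL^2|\theta_j|$. Also
$$\dot\Psi=u\phi_u\sum_je_j(N\rho)^{(j)}+\xi(e)\,\phi_u'\,\Pi .$$
Since $\phi_u'+y\phi_u=u\phi_u$, we obtain
$$\mathcal L\Psi-\dot\Psi=\beta u\phi_u'\Pi+\phi_u'\sum_je_jr_j^{(j)}+L|y|\phi_u\sum_j|e_j|(\rho-\rho_j)^{(j)}-\frac{\phi_u}{16\beta}\big[N(e),[N(e),\Pi]\big].$$
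By (2.2) and (2.4), the first three terms have norms at most $\beta s$, $CL^2\beta s$ and $CL^2\beta s(1+s)$.

For the last term, recall that $[N,\rho]=0$. Thus $[N,\rho_j]$ and $[N,[N,\rho_j]]$ are traceless, with norms at most $CL^2|\theta_j|$ and $CL^3|\theta_j|$. The double commutator is a sum of one-site terms with coefficients $e_j^2$ and two-site terms with coefficients $2e_je_k$, $j<k$. These terms are orthogonal, so its norm is at most $CL^4b^{-1}(s+s^2)$. Dividing by $\beta$ gives (2.6). ∎

## 3 Quantum regression and white noise

### 3.1 Reduction to a linear model

**Lemma 3.1.** *For $x\in\mathcal X_M$ and $|g|\le c$ we have $\|\varrho(x+g)-\varrho(x)\|_{\varrho(x)}\le C|g|$.*

*If $x$ is $\lambda$-separated, $\lambda\le1$, then there are a linear model on a subspace, with $L\le C\log m$ and $c\le\kappa_k\le1-c\lambda$, and a linear map $g\mapsto\theta(g)$ of norm at most $C$, such that:*

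*(i) the experiments $(\Phi_{\theta(g)},g\in\mathbb H)$ and $(\Phi(g,\Gamma_x),g\in\mathbb H)$ are equivalent;*

*(ii) $H(\varrho(x+g),\rho_{\theta(g)})\le C|g|^2+Cm^{-2}$ for $|g|\le c/L$.*

**Proof.** *Case (F).* The first assertion is immediate. Take $\rho=x$. Let the $N_i$ be an orthonormal basis of the centered Hermitian matrices commuting with $x$. Let the $X_k$ be the normalized matrix units, in an eigenbasis, that have $\kappa_k<1$. Let $\theta(g)$ be the vector of means of the $N_i,X_k$ under $x+g$. Then $\rho_{\theta(g)}=x+g$. The $N_i,X_k,X_k^*$ form a basis of the centered matrices, and their means and ordered covariances are those of the variables of $\Phi_\theta$. So (i) is a change of coordinates.

*Case (B): normal modes.* Diagonalizing $x^{-1/2}Jx^{-1/2}$ gives $x=S\operatorname{diag}(\nu_i)S^*$ with $SJS^*=J$. Here $S^{\pm1}$ are bounded, $1+c\le\nu_i\le C$, and the eigenvalues of $xJ$ are $\lambda_i=J_{ii}\nu_i$. In the modes $\hat{\mathbf C}=S^{-1}\hat{\mathbf B}$, the state $\varrho=\varrho(x)$ is a product of thermal states, and
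$$\hat C_i\varrho=\frac{\lambda_i-1}{\lambda_i+1}\,\varrho\hat C_i. \tag{3.1}$$
So each $\hat C_i^*\hat C_k$ commutes with $\varrho$ up to a factor $\kappa\in[c,C]$, with either $\kappa=1$ or $|\kappa-1|\ge c\lambda$.

Let the $X_k$ be the normalized monomials with $\kappa<1$. Let the $N_i$ be the centered number operators together with the Hermitian and skew Hermitian parts of the other monomials with $\kappa=1$, all scaled to be Hermitian and normalized. The $N_i,X_k,X_k^*$ form a basis of the centered forms $\hat{\mathbf B}^\dagger f\hat{\mathbf B}$.

Under $\varrho(x+g)$ the mean of $2\hat{\mathbf B}^\dagger f\hat{\mathbf B}$ is shifted by $\langle f,g\rangle$. By Wick's formula, the ordered covariance of these forms under $\varrho$ is (1.2). Defining $\theta(g)$ as before gives (i).

*Linearization.* Let $\sigma_\zeta$ be $\varrho(x-M^{-1}I)$ displaced by $\zeta\in\mathbb C^{2d}$. Let $p_g$ be the circular normal density with covariance $(M^{-1}I+g)/2$. Then $\varrho(x+g)=\int\sigma_\zeta p_g(\zeta)\,d\zeta$. Since $|\operatorname{Tr}Z\sigma_\zeta|^2\le\operatorname{Tr}\sigma_\zeta Z^*Z$, the Cauchy–Schwarz inequality gives
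$$\Big\|\int f(\zeta)\sigma_\zeta p_0(\zeta)\,d\zeta\Big\|_\varrho\le\|f\|_{L^2(p_0)} .$$
The map $g\mapsto p_g/p_0$ is smooth near $0$ with values in $L^2(p_0)$. Hence
$$\varrho(x+g)=\varrho+\dot\varrho(g)+r,\qquad\|\dot\varrho(g)\|_\varrho\le C|g|,\quad\|r\|_\varrho\le C|g|^2,$$
which proves the first assertion.

The derivative of $p_g$ at $g=0$ is a combination of the $\partial^2p_0/\partial\zeta_i\partial\bar\zeta_k$. Integrating by parts shows that $\dot\varrho(g)$ is a combination of the $[\hat C_i^*,[\hat C_k,\varrho]]$. It is traceless, so by (3.1) the operator $\varrho+\dot\varrho(g)$ has the form (2.3). Its coefficients are the means $\theta(g)$.

*Truncation.* Let $P$ project onto the states with at most $C_1\log m$ quanta in each normal mode. Choose $C_1$ so that $\operatorname{Tr}(1-P)\varrho(1+\hat n)^4\le m^{-8}$, even with the cutoff lowered by one, where $\hat n$ is the total number of quanta.

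Put $\rho=P\varrho P/\operatorname{Tr}P\varrho$. Compress the $N_i,X_k$ by $P$, then recenter and renormalize them. The constants needed for this differ from $0$ and $1$ by $O(m^{-8})$. The commutation relations with $\rho$ persist, and the norms are $O(\log m)$. Orthogonality persists because $\rho$ is a product state and distinct off-diagonal monomials shift the occupation numbers by distinct vectors.

We obtain
$$\|P\varrho(x+g)P-\rho_{\theta(g)}\|_\rho\le C|g|^2+Cm^{-8}.$$
Since $\rho_{\theta(g)}\ge\rho/2$, this bounds the Bures distance of these two operators. Finally, for $\sigma=\varrho(x+g)$,
$$H^2(\sigma,P\sigma P)\le\operatorname{Tr}(1-P)\sigma\le\|\sigma\|_\varrho\big(\operatorname{Tr}(1-P)\varrho\big)^{1/2}\le Cm^{-4}.\qquad∎$$

**Lemma 3.2.** *Let $x\in\mathcal X_M$ and $\lambda\le c$. There is a $\lambda$-separated $\hat x\in\mathcal X_{2M}$ with $|\hat x-x|\le C\lambda$. There are channels which map each of $\varrho(x+g)$ and $\varrho(\hat x+g)$ to within Bures distance $C\lambda|g|$ of the other, for all $|g|\le c$.*

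**Proof.** Split the ordered eigenvalues into clusters at the gaps of size at least $\lambda$. Replace each cluster by its average, keeping the eigenbasis in case (F) and the matrix $S$ in case (B). This defines $\hat x$.

Let $t=C_2\lambda$, with $C_2$ so large that $x'=x+(\hat x-x)/t$ defines a state. Combine the input with $\varrho(x')$, by a convex mixture in case (F) and by beam splitters in case (B), with weights $1-t$ and $t$. This maps $\varrho(x+g)$ to $\varrho(\hat x+(1-t)g)$. The first assertion of Lemma 3.1 bounds the error. The reverse channel is constructed in the same way. ∎

### 3.2 Partition into blocks

Decreasing $\gamma$ enlarges the parameter set, so we may assume $\gamma\le1/2$. Put
$$\varepsilon=m^{-\gamma(2\alpha-1)}+m^{1-4\gamma}.$$
Let $h=x-x^0$ and $h_j=h(t_j)$. Let $\tilde h$ be the step function equal to $h_j$ on the $j$-th cell of length $1/m$. Applying (1.3) to the cells gives
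$$m\|h-\tilde h\|_2^2\le Cm^{1-2\alpha}\le C\varepsilon,\qquad\sum_j|h_j|^4\le Cm^{1-4\gamma}+Cm^{2-4\alpha}\le C\varepsilon. \tag{3.2}$$

Split $\{1,\dots,m\}$ into blocks of consecutive indices, with sizes between $\lceil m^{1-\gamma}\rceil$ and twice that number. Bisect these blocks repeatedly, as evenly as possible, down to singletons. For a block $I$ of the resulting forest, let $o_I$ denote oscillation over its design points. Summing (1.3) over the generations gives
$$\sum_I\big(o_I(x)^2+o_I(x^0)^2\big)\le C\sum_{l\ge0}(2^{-l}m^{-\gamma})^{2\alpha-1}\le C\varepsilon. \tag{3.3}$$

Let $\mathcal P$ be the partition into the maximal blocks with $|I|\,o_I(x^0)^2\le1$. It depends only on the center. For $j\in I\in\mathcal P$, let $\bar x_j$ be the value of $x^0$ at the first design point of $I$. Let $\bar x$ be the corresponding step function, and put $g_j=x(t_j)-\bar x_j$.

**Lemma 3.3.** *We have*
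$$m\|x^0-\bar x\|_4^4+\sum_j|g_j|^4+\sum_{I\in\mathcal P}\frac1{|I|}\sum_{j\in I}|g_j|^2\le C\varepsilon .$$

**Proof.** On $\mathcal P$ we have $|I|o_I(x^0)^4\le o_I(x^0)^2$. Together with (1.3), (3.2) and (3.3), this bounds the first two terms.

If $I\in\mathcal P$ has a parent $I'$, then $1<|I'|o_{I'}(x^0)^2\le3|I|o_{I'}(x^0)^2$. Hence
$$\sum_{I\in\mathcal P}|I|^{-1}\le m^{2\gamma-1}+C\varepsilon .$$
By the Cauchy–Schwarz inequality, the third term is at most
$$2\sum_{I\in\mathcal P}o_I(x^0)^2+2\Big(\sum_{I\in\mathcal P}|I|^{-1}\Big)^{1/2}\Big(\sum_j|h_j|^4\Big)^{1/2}\le C(\varepsilon+m^{-\gamma}+m^{1-2\alpha})\le C\varepsilon.\qquad∎$$

### 3.3 Proof of Theorem 1.2

Each step below provides channels in both directions. Errors are measured in the Bures distance.

*Step 1: separating the eigenvalues.* Under (C1) put $\lambda=M^{-1}$ and $\hat x_j=\bar x_j$.

Under (C2) put $\lambda=m^{-1/6}$ and apply Lemma 3.2 at each site, with one choice of $\hat x_j$ for each block of $\mathcal P$. This replaces $\bigotimes\varrho(\bar x_j+g_j)$ by $\bigotimes\varrho(\hat x_j+g_j)$. The error is at most
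$$C\lambda\Big(\sum|g_j|^2\Big)^{1/2}\le C\lambda(m\varepsilon)^{1/4}.$$

*Step 2: linearization.* We have $\max|g_j|\le C\varepsilon^{1/4}=o(1/\log m)$. By Lemma 3.1, applied at $\hat x_j$, we may pass to $\bigotimes\rho_{\theta(g_j)}$ with error $C\varepsilon^{1/2}$. There is one linear model for each block of $\mathcal P$. The channels are the inclusion of the subspace and $\sigma\mapsto P\sigma P+\operatorname{Tr}((1-P)\sigma)\rho$.

*Step 3: exchanging the Haar coefficients.* We use Proposition 2.2 with $\eta=m^{-2}$, in successive rounds.

In the first round, apply it on every $I\in\mathcal P$ with $e=|I|^{-1/2}(1,\dots,1)$. Afterwards the ideal state at site $j\in I$ has parameter $\theta(g_j-g_I)$, where $g_I$ is the average of $g$ over $I$. Lemma 3.3 and the Cauchy–Schwarz inequality give $\sum_I(s_I^2+s_I^4)/|I|\le C\varepsilon$.

In each later round, apply it on every current block $I$ with $|I|\ge2$. Take for $e$ a unit vector that is constant on each half of $I$ and sums to zero; it satisfies $|e_j|\le2|I|^{-1/2}$. This replaces $g_j-g_I$ by $g_j-g_{I'}$, where $I'$ is the half containing $j$, and the halves become the current blocks. The coarser coefficients have already been removed, so
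$$s_I^2/|I|\le C\,o_I(x)^2,\qquad s_I^4/|I|\le C\sum_{j\in I}|g_j|^4 .$$
By (3.3) and Lemma 3.3, these again sum to at most $C\varepsilon$.

Within a round the channels act on different factors of an ideal product state, so the squared errors add. Errors of different rounds add by contraction and the triangle inequality. After $O(\log m)$ rounds all site parameters are zero, so the sites can be discarded, or in the reverse direction prepared. The total error is at most $C\lambda^{-1}(\log m)^5\varepsilon^{1/2}$.

For each $I\in\mathcal P$, the vectors $e$ used inside $I$ form an orthonormal basis of $\mathbb R^I$. By Lemmas 3.1(i) and A.1, the registers are therefore equivalent to $\bigotimes_j\Phi(g_j,\Gamma_{\hat x_j})$. A known shift turns $g_j$ into $h_j$. The result is equivalent to $\Phi(\tilde h,m^{-1}\Gamma_{\hat x})$, because $\Gamma_{\hat x}$ commutes with the projection onto step functions and the complementary part carries no signal.

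*Step 4: restoring the center.* On $\mathcal X_{2M}$ the map $x\mapsto\Gamma_x$ is Lipschitz and $\Gamma_x\ge cI$. So the scalar function $q=1-C|\hat x-x^0|$ satisfies
$$q^2\Gamma_{\hat x}\le\Gamma_{x^0},\qquad q^2\Gamma_{x^0}\le\Gamma_{\hat x}.$$
By Lemma A.1, multiplication by $q$ gives channels in both directions between $\Phi(\tilde h,m^{-1}\Gamma_{\hat x})$ and $\Phi(h,m^{-1}\Gamma_{x^0})$. Their error is at most
$$Cm^{1/2}\big(\|h-\tilde h\|_2+\|x^0-\bar x\|_4\|h\|_4+\|\hat x-\bar x\|_\infty\|h\|_2\big).$$
The first two terms contribute $O(\varepsilon^{1/2})$. The third vanishes under (C1) and contributes $O(\lambda(m\varepsilon)^{1/4})$ under (C2).

Under (C1) the sum of all errors is $O((\log m)^5\varepsilon^{1/2})$. Under (C2) we have $\varepsilon\le2m^{-\gamma}$, and the sum is
$$O\big((\log m)^5m^{1/6-\gamma/2}+m^{1/12-\gamma/4}\big).$$
Both are $O(m^{-c})$. ∎

## 4 Approximation of the time series

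### 4.1 Approximation of Toeplitz matrices

For gauge invariant states, the next bound is obtained from relative entropy in [NS25, Section 2.2].

**Lemma 4.1.** *If $A,A'$ are symbols and $A\pm I_n\otimes J\ge M^{-1}I$, then*
$$\|\mathfrak N(0,A)-\mathfrak N(0,A')\|_1\le C\|A-A'\|_{\rm HS}.$$

**Proof.** We may assume $\|A-A'\|_{\rm HS}\le1/(2M)$. Both states arise from $\mathfrak N(0,A-M^{-1}I)$ by a classical centered normal displacement. The two displacement laws have covariances unitarily equivalent to $M^{-1}I/2$ and $(M^{-1}I+A'-A)/2$. Their Kullback–Leibler divergence is at most $CM^2\|A-A'\|_{\rm HS}^2$. Apply Pinsker's inequality. ∎

Put $m=\lfloor n/2\rfloor$ and $\omega_j=\pi(j-\frac12)/m$.

**Lemma 4.2.** *Let $\alpha>1/2$ and $\gamma>1/4$. Then $\mathcal E_n(\Theta_n)$ is at $\Delta$-distance $O(n^{-c})$ from $\big(\bigotimes_{j=1}^m\varrho(a(\omega_j)),\,a\in\Theta_n\big)$.*

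**Proof.** We may assume $\alpha\le1$. Define a symbol on $2m$ sites by $\tilde A(a)=(\tilde a_{t-s})$, where
$$\tilde a_k=\frac1{2m}\sum_{j=1-m}^ma(\omega_j)e^{-ik\omega_j}=\sum_{l\in\mathbb Z}(-1)^la_{k+2ml}.$$
In the modes $\hat{\mathbf B}_j=(2m)^{-1/2}\sum_te^{-it\omega_j}\hat{\mathbf A}_t$, $1\le j\le m$, the state $\mathfrak N(0,\tilde A(a))$ is the product in the lemma. The Cauchy–Schwarz inequality gives
$$\sum_{|k|\le m}|\tilde a_k-a_k|^2\le Cm^{-2\alpha},\qquad\text{and hence}\qquad\sum_{|k|\le m}|k|^{2\alpha}|\tilde a_k|^2\le C. \tag{4.1}$$

Let $r=\lfloor n^{1/4}\rfloor$. Choose angles $\vartheta_t$ equal to $\pi/2$ outside $(r,2m-r]$, equal to $0$ on $(2r,2m-2r]$, and linear in between. Let $\mathsf C,\mathsf S$ be the diagonal matrices of the $\cos\vartheta_t$ and the $\sin\vartheta_t$.

Let $(U,V)$ be either $(A_n,\tilde A)$ or $(\tilde A,A_n)$. Given $\mathfrak N(0,U(a))$, prepare $\mathfrak N(0,V(a^0))$ and combine the two at site $t$ by a beam splitter of angle $\vartheta_t$. If $n$ is odd, the unmatched last site has $\cos\vartheta_t=0$ and is simply dropped or prepared. The output symbol is $\mathsf CU(a)\mathsf C+\mathsf SV(a^0)\mathsf S$. It differs from $V(a)$ by
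$$\mathsf C\big(U(a)-V(a)\big)\mathsf C\;-\;\mathsf SV(a-a^0)\mathsf S\;+\;\big(\mathsf CV(a)\mathsf C+\mathsf SV(a)\mathsf S-V(a)\big).$$
We bound the squared Hilbert–Schmidt norm of each term.

In the first term, lags $|t-s|\le m$ contribute $O(m^{1-2\alpha})$ by (4.1). So do the Toeplitz entries at larger lags. The remaining entries of $\tilde A$ have modulus $|\tilde a_k|$ with $|k|=2m-|t-s|\ge r$, and each occurs at most $|k|$ times. They contribute at most $\sum_{r\le|k|\le m}|k||\tilde a_k|^2\le Cr^{1-2\alpha}$.

The second term has $O(r)$ nonzero rows, and contributes at most $Cr(n^{-2\gamma}+m^{-2\alpha})$.

The third term has entries $(\cos(\vartheta_s-\vartheta_t)-1)V(a)_{st}$. At lag $k$, taken cyclically if $V=\tilde A$,
$$\sum_s|\vartheta_s-\vartheta_{s+k}|^2\le Cr\min(1,k^2/r^2)\le Cr^{1-2\alpha}|k|^{2\alpha}.$$
So this term contributes $O(r^{1-2\alpha})$. Lemma 4.1 completes the proof. ∎

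**Proof of Theorem 1.1.** Combine Lemma 4.2 with Theorem 1.2 for $x(t)=a(\pi t)$, using smoothness $\min(\alpha,1)$ and a larger $M$. By Lemma A.1, adding $a^0$ to the mean is an equivalence, and replacing $m^{-1}$ by $2n^{-1}$ costs $O(n^{-1/2})$.

For the last assertion, take $a^0=2I$ and $a=a^0+(2dn)^{-1/2}\cos(n\omega)I$. Both lie in $\Theta_n$, and $A_n(a)=A_n(a^0)$. By Lemma A.1, the two white noise states stay a positive distance apart. ∎

### 4.2 A preliminary estimator and the global approximation

The construction uses the wavelet estimate of [DJKP95].

**Lemma 4.3.** *Let $\alpha>1/2$. A series of length $k$ admits an estimator $\hat a_k$, with values in a finite subset of $\Theta(\alpha,M)$, such that*
$$\sup_{a\in\Theta(\alpha,M)}P_a\Big(\|\hat a_k-a\|_4>C(\log k/k)^{\alpha/(2\alpha+1)}\Big)\to0 .$$

**Proof.** Heterodyne measurement of every mode gives centered Gaussian vectors $Z_t=(\zeta_t,\bar\zeta_t)$ with $\mathrm EZ_sZ_t^*=(a_{t-s}+\delta_{st}I)/2$. The statistic
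$$\hat I(\omega)=2k^{-1}\sum_{s,t}e^{i(t-s)\omega}Z_sZ_t^*-I$$
has the Fejér mean of $a$ as its expectation. This is within $Ck^{-1/2}$ of $a$ in $L^2$.

Let $\psi_{jl}$ be a periodized compactly supported orthonormal wavelet basis of regularity greater than $\alpha$. Each entry of $\langle\psi_{jl},\hat I\rangle$ is a Gaussian quadratic form plus a constant. Its matrix has Hilbert–Schmidt norm $O(k^{-1/2})$ and operator norm $O(2^{j/2}/k)$. Put $\tau=C(\log k/k)^{1/2}$. By the Hanson–Wright inequality [RV13], with probability tending to one all coefficients with $2^j\le k/\log k$ are within $\tau$ of those of $a$.

Take a finite $k^{-1}$-net of $\Theta(\alpha,M)$ in $L^2$. Let $\hat a_k$ be an element minimizing the largest deviation from these empirical coefficients. On the above event, the coefficients of $h=\hat a_k-a$ satisfy $|h_{jl}|\le C\tau$ for $2^j\le k/\log k$. The Sobolev bound $\sum_l|h_{jl}|^2\le C2^{-2j\alpha}$ extends this to all $j$. Therefore
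$$\|h\|_4\le C\sum_j\Big(2^j\sum_l|h_{jl}|^4\Big)^{1/4}\le C\sum_j\min\big(2^{2j}\tau^4,\,2^{j(1-2\alpha)}\tau^2\big)^{1/4}\le C\tau^{2\alpha/(2\alpha+1)}.\qquad∎$$

**Proof of Theorem 1.4.** Choose $\gamma$ with $1/4<\gamma<\beta\alpha/(2\alpha+1)$. Then $\|\hat a_k-a\|_4\le n^{-\gamma}$ with probability tending to one. Applying the channel of Theorem 1.1 with center $\hat a_k$ gives $\mathcal E_n\precsim\mathcal G^*_{n,k}$.

From a series of length $n+2k$, keep the first $k$ and the last $n$ sites. The cross block of their symbol has squared Hilbert–Schmidt norm at most $\sum_{l>k}l|a_l|^2\le Mk^{1-2\alpha}$. By Lemma 4.1, their joint state is within $o(1)$ of the product of its marginals. Compute $\hat a_k$ from the first part and apply Theorem 1.1 to the second. This gives $\mathcal G^*_{n,k}\precsim\mathcal E_{n+2k}$.

In the same way $\mathcal G^*_{n-2k,k}\precsim\mathcal E_n$. After centering at $\hat a_k$ and rescaling, the white noise states in $\mathcal G^*_{n-2k,k}$ and $\mathcal G^*_{n,k}$ both have covariance $\Gamma_{\hat a_k}$. Their means differ by $O(kn^{-1/2}\|a-\hat a_k\|_2)$. By Lemma 4.3, this tends to zero in probability, uniformly in $a$, when $\beta<(2\alpha+1)/(2\alpha+2)$. Lemma A.1 then gives $\mathcal G^*_{n-2k,k}\approx\mathcal G^*_{n,k}$. ∎

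### 4.3 The obstruction to variance stabilization

Put $\Gamma^\sharp=\frac34\Gamma+\frac14\bar\Gamma$, so that $\Gamma^\sharp\ge\frac12\operatorname{Re}\Gamma$. For $d=1$, the constant spectral densities are the matrices
$$a=\begin{pmatrix}s&w\\\bar w&s\end{pmatrix}.$$
On those with $a\pm J>0$, define the 2-form
$$\Omega_a(u,u')=\operatorname{Im}\langle u,(\Gamma_a^\sharp)^{-1}u'\rangle .$$

**Lemma 4.4.** *The form $\Omega$ is not closed on any nonempty open set.*

**Proof.** We have $\bar\Gamma_ag=(a-J)g(a+J)$. With (1.2), this shows that $\Omega$ is invariant under $a\mapsto SaS^*$, $S\in SU(1,1)$. This action preserves $\nu=(\det a)^{1/2}$, and it is transitive on the hyperbolic plane formed by the matrices $a/\nu$.

At $a=\nu I$, the operator $\Gamma_a^\sharp$ multiplies the diagonal entries by $\nu^2-1$ and the two off-diagonal entries by $\nu^2\pm\nu+1$. Thus
$$\Omega_{\nu I}(u,u')=-\frac{2\nu}{\nu^4+\nu^2+1}\operatorname{Im}(\bar u_{12}u'_{12}).$$
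By invariance, $\Omega$ is $-2\nu^3/(\nu^4+\nu^2+1)$ times the pullback under $a\mapsto a/\nu$ of a fixed hyperbolic area form. The coefficient is not constant on any interval. ∎

**Proof of Theorem 1.3.** Suppose the equivalence holds. By Lemma A.1 we may assume $\operatorname{Re}\Gamma_n=I$. Fix a closed cube in $U$, and put $\epsilon=(2/n)^{1/2}$. All error terms below are uniform for $a$ in the cube and for bounded $u,u'$.

By Theorem 1.1, the submodel of constant spectral densities $a+\epsilon u$ is asymptotically equivalent to the finite dimensional shift $(\Phi(u,\Gamma_a))$. Bures distances are preserved in the limit, so Lemma A.1(ii) gives
$$\|\mu_n(a+\epsilon u)-\mu_n(a+\epsilon u')\|^2=\langle u-u',(\operatorname{Re}\Gamma_a)^{-1}(u-u')\rangle+o(1).$$
Let $W_{n,a}$ be the linear map that agrees with $u\mapsto\mu_n(a+\epsilon u)-\mu_n(a)$ on a fixed basis. By polarization, $W_{n,a}$ is uniformly bounded and
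$$\mu_n(a+\epsilon u)-\mu_n(a)=W_{n,a}u+o(1).$$
So $(\Phi(W_{n,a}u,\Gamma_n))\approx(\Phi(u,\Gamma_a))$ for bounded $u$.

Let $\sigma_n(\mu,\mu')=\operatorname{Im}\langle\mu,(\Gamma_n^\sharp)^{-1}\mu'\rangle$, an alternating form on $\mathcal K_n$ of norm at most $2$. Let $y_0,y_1,y_2$ be the images under $\mu_n$ of the vertices $a$, $a+\epsilon u$, $a+\epsilon u'$ of a triangle. Lemma A.2 gives
$$\sigma_n(y_0,y_1)+\sigma_n(y_1,y_2)+\sigma_n(y_2,y_0)=\sigma_n(y_1-y_0,y_2-y_0)=\Omega_a(u,u')+o(1).$$

Triangulate the boundary of the cube by $O(\epsilon^{-2})$ coherently oriented triangles of diameter $O(\epsilon)$, and sum. The left sides cancel, since every edge occurs once in each direction. Multiplying by $\epsilon^2/2$ and letting $n\to\infty$ shows that $\Omega$ integrates to zero over the boundary. The cube was arbitrary, so $d\Omega=0$ on $U$. This contradicts Lemma 4.4. ∎

## 5 Optimal estimation

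We prove Theorem 1.5, following Pinsker [Pin80]. By the compact Sobolev embedding, $\|h\|_\infty\to0$ uniformly on $\Theta_n^Q$. So this set lies in some $\Theta(\alpha,M')$. The loss is bounded, and by Theorem 1.1 we may work with $\Phi(h,\epsilon\Gamma)$. In this section $\epsilon=2/n$, $\Gamma=\Gamma_{a^0}$ and $V=V_{a^0}$.

Extend the elements of $\mathcal K$ to the circle by (1.1), and let $P_k$ project onto the frequencies $\pm k$. For $k\ge1$, its range has an orthonormal basis of functions $\sqrt2u\cos k\omega$ and $\sqrt2u'\sin k\omega$. Here $u$ and $u'$ run through orthonormal bases of the $+1$ and $-1$ eigenspaces of $x\mapsto\Sigma x^\top\Sigma$. By the Riemann–Lebesgue lemma, every bounded multiplication operator $G$ satisfies
$$\operatorname{Tr}P_kG\to\frac1\pi\int_0^\pi\operatorname{Tr}G(\omega)\,d\omega. \tag{5.1}$$

Define $K$ and $\ell_k$ by
$$K^{2\alpha+1}=\frac{Q(\alpha+1)(2\alpha+1)}{\alpha\epsilon v},\qquad\ell_k=\big(1-(k/K)^\alpha\big)_+ .$$
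Then $r_n=\epsilon vK\alpha/(\alpha+1)\sim\epsilon v\sum_{k\ge0}\ell_k$.

### 5.1 Upper risk bound

The operator $V$ is real and $V\ge\Gamma$. By Lemma A.1, a measurement produces classical white noise $y$ with mean $h$ and covariance $\epsilon V$. By (5.1), the estimator $\sum_k\ell_kP_ky$ has risk at most
$$QK^{-2\alpha}+\epsilon\sum_k\ell_k^2\operatorname{Tr}P_kV=r_n(1+o(1)).$$

### 5.2 Lower risk bound

We combine the van Trees inequality [GL95] with a dual form of the Holevo bound, as is done for parametric models in [GG13].

*Step 1: the prior.* Fix a small $\delta>0$. Redefine $\ell_k=0$ for $k<\delta K$, and put $\Lambda=\sum\ell_kP_k$. The function $V^{1/2}$ is continuous on the circle, and multiplication by it preserves (1.1). Let $R$ be a Fejér mean of it with $\|R^2-V\|\le\eta$.

Put $h=R\zeta$, where $\zeta$ is centered Gaussian with covariance $\epsilon\Lambda(I-\Lambda)^{-1}$. The operator $R$ shifts frequencies by a bounded amount. So (5.1) gives
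$$\mathrm E|h|_{2,\alpha}^2=\big(v+O(\eta)+o(1)\big)\,\epsilon K^{2\alpha+1}\int_\delta^1(t^\alpha-t^{2\alpha})\,dt .$$
For small $\eta$ this stays below a constant smaller than $Q$. The variance of $|h|_{2,\alpha}^2$ is $O(1/K)$. The pointwise variance of $h$ is $O(\epsilon K)$, so $\mathrm E\|h\|_4^4=O(r_n^2)=o(n^{-4\gamma})$. Thus $a^0+h\in\Theta_n^Q$ with probability tending to one.

On that event $\|h\|_2^2\le Q(\delta K/2)^{-2\alpha}=B_\delta r_n$, for a constant $B_\delta$. Projecting an estimator $\hat h$ onto this ball does not increase its loss there, and makes the truncation inactive for $B\ge4B_\delta$. By the fourth moment bound, the complementary event contributes $o(r_n)$ to the quadratic risk. It remains to bound $\mathrm E\|\hat h-h\|_2^2$ from below for bounded estimators.

*Step 2: an information inequality.* Let $F$ be the prior mean of the Fisher information operator for $h$ of the given measurement. The right logarithmic derivative bound [YL73] gives $\epsilon F\le\Gamma^{-1}$. Since $F$ is real, also $\epsilon F\le\bar\Gamma^{-1}$.

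Let $G$ be a bounded multiplication operator, extended to the circle so as to preserve (1.1), with Fourier coefficients $G_l$. Then
$$\|[\Lambda,G]\|_{\rm HS}^2\le\sum_l\|G_l\|_{\rm HS}^2\sum_{k\in\mathbb Z}(\ell_{|k+l|}-\ell_{|k|})^2=o(K), \tag{5.2}$$
because the inner sum is $O(K)$ uniformly in $l$ and $o(K)$ for each $l$.

Let $\Pi$ be one of the three spectral projections of $i\operatorname{Im}\Gamma$ belonging to $(0,\infty)$, $\{0\}$ and $(-\infty,0)$. It is a multiplication operator, and $V\Pi$ equals $\Gamma\Pi$ or $\bar\Gamma\Pi$. Hence
$$\epsilon\,\Pi VFV\Pi\le\Pi V\Pi .$$
Multiply by $\Lambda$ on both sides, take traces, and sum over the three projections. By (5.2),
$$\epsilon\operatorname{Tr}\Lambda VFV\Lambda\le\operatorname{Tr}\Lambda V\Lambda+o(K).$$
Also $\|R\Lambda R-V\Lambda\|_{\rm HS}\le(C\eta+o(1))K^{1/2}$. Therefore
$$\epsilon\operatorname{Tr}(R\Lambda R)F(R\Lambda R)\le v\sum\ell_k^2+(C\eta+o(1))K. \tag{5.3}$$

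*Step 3: the van Trees inequality.* Let $f_i$ be an orthonormal eigenbasis of the range of $\Lambda$, with eigenvalues $l_i$. Let $S_i$ be the score of the joint law of $\zeta$ and the outcome, with respect to the coordinate $\langle f_i,\zeta\rangle$. Then
$$\mathrm ES_iS_j=\langle Rf_i,FRf_j\rangle+\delta_{ij}\frac{1-l_i}{\epsilon l_i}.$$
Integration by parts gives $\mathrm E\langle\hat h-h,g\rangle S_i=\langle g,Rf_i\rangle$ for all $g\in\mathcal K$.

For $U=\sum_il_iS_iRf_i$ we obtain, by (5.1) and (5.3),
$$\mathrm E\langle\hat h-h,U\rangle=\operatorname{Tr}R\Lambda R\ge v\sum\ell_k-(C\eta+o(1))K,$$
$$\epsilon\,\mathrm E\|U\|_2^2=\epsilon\operatorname{Tr}(R\Lambda R)F(R\Lambda R)+\operatorname{Tr}R\Lambda(I-\Lambda)R\le v\sum\ell_k+(C\eta+o(1))K .$$
The Cauchy–Schwarz inequality now gives
$$\mathrm E\|\hat h-h\|_2^2\ge r_n\big(1-C\delta-C\eta-o(1)\big).$$
Let $n\to\infty$, then $\eta\to0$, and then $\delta\to0$. This proves Theorem 1.5. ∎

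## A Appendix

### A.1 Quantum Gaussian shifts

Consider the symmetric Fock space over the complexification of $\mathcal K$. Let $Y(f)$ be the sum of the creation and annihilation operators of $\Gamma^{1/2}f$. Let $\mathcal M_\Gamma$ be the von Neumann algebra generated by the $e^{iY(f)}$, $f\in\mathcal K$. Then $\Phi(\mu,\Gamma)$ is the state on $\mathcal M_\Gamma$ given by the coherent vector of amplitude $\frac12\Gamma^{1/2}(\operatorname{Re}\Gamma)^{-1}\mu$. In finite dimension, $\mathcal M_\Gamma$ has the form $L^\infty(\mathbb R^p)\otimes\mathcal L(\mathcal H)$, by the Stone–von Neumann theorem. The following facts are standard.

**Lemma A.1.**

*(i) Adding a known vector to the mean is an invertible channel.*

*(ii) With $\delta=\mu-\mu'$,*
$$H^2\big(\Phi(\mu,\Gamma),\Phi(\mu',\Gamma)\big)=2-2\exp\big(-\tfrac18\langle\delta,(\operatorname{Re}\Gamma)^{-1}\delta\rangle\big).$$

*(iii) If $T:\mathcal K\to\mathcal K'$ is bounded and real, and $T\Gamma T^*\le\Gamma'$, then one channel maps $\Phi(\mu,\Gamma)$ to $\Phi(T\mu,\Gamma')$ for all $\mu$.*

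**Proof.** For (i), conjugate by a Weyl unitary of the Fock space.

In (ii), the overlap of the two coherent vectors gives the upper bound. Measuring $Y((\operatorname{Re}\Gamma)^{-1}\delta)$ gives two normal laws at exactly this Hellinger distance.

For (iii), put $\Gamma''=\Gamma'-T\Gamma T^*$, and let $Y''$ be the corresponding Fock field. The isometry
$$\Gamma'^{1/2}f\mapsto\Gamma^{1/2}T^*f\oplus\Gamma''^{1/2}f$$
induces a normal $*$-homomorphism of $\mathcal M_{\Gamma'}$, with $Y'(f)\mapsto Y(T^*f)\otimes1+1\otimes Y''(f)$. Take the vacuum expectation in the second factor. ∎

### A.2 An invariant of asymptotic equivalence

The matrix below is a member of the family of monotone information matrices used in [YT26]. We need its continuity along Gaussian shifts of varying dimension.

**Lemma A.2.** *Let $W_n:\mathbb R^k\to\mathcal K_n$ and $W_n':\mathbb R^k\to\mathcal K_n'$ be uniformly bounded linear maps, and let $cI\le\operatorname{Re}\Gamma_n,\operatorname{Re}\Gamma_n'\le CI$. If*
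$$\big(\Phi(W_nu,\Gamma_n),|u|\le1\big)\approx\big(\Phi(W_n'u,\Gamma_n'),|u|\le1\big),$$
*then $W_n^*(\Gamma_n^\sharp)^{-1}W_n-W_n'^*(\Gamma_n'^\sharp)^{-1}W_n'\to0$.*

**Proof.** Drop the index $n$ and let $\varphi=\Phi(0,\Gamma)$. Let $\dot\varphi_w$ be the derivative of $u\mapsto\Phi(Wu,\Gamma)$ at $0$, extended linearly to $w\in\mathbb C^k$. Extend $Y$ complex linearly, and put
$$(Z,Z')_\varphi=\tfrac34\varphi(Z^*Z')+\tfrac14\varphi(Z'Z^*),\qquad g=(\Gamma^\sharp)^{-1}Ww .$$
Then $\dot\varphi_w(Z^*)=(Z,Y(g))_\varphi$. Indeed, for $Z^*=e^{iY(f)}$ both sides equal $i\langle f,Ww\rangle\varphi(Z^*)$, and both are normal functionals of $Z^*$. Hence
$$q(w):=\langle Ww,(\Gamma^\sharp)^{-1}Ww\rangle=(Y(g),Y(g))_\varphi=\sup_Z\big\{2\operatorname{Re}\dot\varphi_w(Z^*)-(Z,Z)_\varphi\big\}.$$
The observables $Y(\operatorname{Re}g)$ and $Y(\operatorname{Im}g)$ are normally distributed, with bounded variances for $|w|\le1$. Truncating them shows that the supremum is attained up to any $\eta>0$ by some $Z$ with $\|Z\|\le C_\eta$, uniformly in $n$.

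Let $T$ be a channel from the first experiment to the second, with error $\delta_n\to0$. The coherent vector representation gives
$$\|\Phi(tWu,\Gamma)-\varphi-t\dot\varphi_u\|_1\le Ct^2,$$
and the same holds for the second experiment. Taking $t=\delta_n^{1/2}$ shows that $\|T\dot\varphi_w-\dot\varphi_w'\|_1\to0$.

Now take a nearly optimal $Z$ for $q'(w)$ and use $T^*Z$ in the supremum for $q(w)$. The Kadison–Schwarz inequality gives $(T^*Z,T^*Z)_\varphi\le(Z,Z)_{T\varphi}$. Therefore $q(w)\ge q'(w)-\eta-o(1)$. The reverse inequality follows by symmetry, and $\eta$ is arbitrary. ∎

## References

[BCLZ04] L. D. Brown, A. V. Carter, M. G. Low, C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32 (2004).

[BGN18] C. Butucea, M. Guţă, M. Nussbaum. Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. *Ann. Statist.* 46 (2018).

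[DJKP95] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* 57 (1995).

[DPV12] E. Di Nezza, G. Palatucci, E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.* 136 (2012).

[FC95] C. A. Fuchs, C. M. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* 3 (1995).

[GG13] R. D. Gill, M. Guţă. On asymptotic quantum statistical inference. *IMS Collections* 9 (2013).

[GJK08] M. Guţă, B. Janssens, J. Kahn. Optimal estimation of qubit states with continuous time measurements. *Comm. Math. Phys.* 277 (2008).

[GKG26] F. Girotti, J. Kiukas, M. Guţă. Asymptotic statistical theory of irreducible quantum Markov chains. arXiv:2603.20761.

[GL95] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).

[GN98] I. Grama, M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111 (1998).

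[GNZ10] G. K. Golubev, M. Nussbaum, H. H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38 (2010).

[Hol11] A. S. Holevo. *Probabilistic and Statistical Aspects of Quantum Theory*, 2nd ed. Edizioni della Normale, 2011.

[KG09] J. Kahn, M. Guţă. Local asymptotic normality for finite dimensional quantum systems. *Comm. Math. Phys.* 289 (2009).

[KMT75] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32 (1975).

[LGN18] M. Levitt, M. Guţă, H. I. Nurdin. Power spectrum identification for quantum linear systems. *Automatica* 90 (2018).

[LN22] S. Lahiry, M. Nussbaum. Minimax nonparametric estimation of pure quantum states. *Ann. Statist.* 50 (2022).

[NS25] M. Nussbaum, A. Szkoła. Asymptotic inference in a stationary quantum time series. arXiv:2512.01026.

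[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24 (1996).

[Pin80] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16 (1980).

[RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

[Tsa26] M. Tsang. Unified theory of classical and quantum semiparametric efficiency. arXiv:2607.21524.

[Yau91] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* 22 (1991).

[YL73] H. P. Yuen, M. Lax. Multiple-parameter quantum estimation and measurement of nonselfadjoint observables. *IEEE Trans. Inform. Theory* 19 (1973).

[YT26] K. Yamaguchi, H. Tajima. Quantifying symmetry breaking with metric adjusted quantum geometric tensors. arXiv:2609.11926.
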